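# Nonparametric Correlation Estimation up to Perfect Correlation: Asymptotic Normality and Exact Local Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang et al. (2026) estimate a varying correlation coefficient by solving a cubic equation. For Gaussian data whose correlation stays away from $\pm1$, they state a normal limit and the rate $n^{-2/5}$ on the whole design interval. We construct a weighted local polynomial estimator whose studentised error is asymptotically normal without separation from $\pm1$, without Gaussianity, and for any Hölder smoothness. In their setting it has the limit law that they state, whereas their own boundary-corrected estimator is shown to have a larger variance. We then determine the optimal error for every curve and every point, up to a constant factor, and attain it with a data-driven bandwidth. For twice differentiable curves, the optimal rate at a point of perfect correlation is $n^{-1}$ or $n^{-2}$. A second bandwidth rule adapts to unknown smoothness at all points simultaneously, with $n$ replaced by $n/\log n$.

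**Keywords:** time-varying correlation, boundary correction, asymptotic normality, local minimax rate, Christoffel function

## 1 Introduction

In studies of dynamic functional connectivity, the coupling of two signals is described by a correlation curve $\rho(u)$. The precision with which this curve can be estimated changes along it. A standardised Gaussian pair carries Fisher information $(1+\rho^2)/(1-\rho^2)^2$, which is unbounded as the coupling becomes perfect. Observations in the same smoothing window can then differ enormously in their information content.

Yang et al. (2026) estimate $\rho$ by a root of the local likelihood equation, which is a cubic. Their boundary-corrected version is called CL. Their main result, Theorem 2.7 with Corollary 2.2, states asymptotic normality and the rate $n^{-2/5}$ up to the ends of the design interval. It assumes Gaussian data and a $C^2$ curve bounded away from $\pm1$. (Their (A3) prints the bound for $\rho'$, but it is explained and used as a bound for $\rho$.) All nine curves in their simulation study reach $1$ or $-1$. Two strands of earlier work bear on this gap.

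**Local likelihood for varying dependence.** Local polynomial likelihood (Fan et al., 1995) was developed for conditional copula parameters by Acar et al. (2011) and Abegaz et al. (2012). Muia (2026) gives uniform rates when the Fisher information is bounded. Bai and Wu (2023) construct simultaneous bands for correlation curves of dependent series. These works do not describe the change of rate at $\pm1$.

**Estimation near a degenerate parameter value.** Patschkowski and Rohde (2016) obtain faster rates for a density where it is small, for smoothness $\beta\le2$. The closest result to our rate theorems is that of Ray and Schmidt-Hieber (2016, Theorems 6 and 7). In a white noise analogue of variance estimation, they obtain the rate $v(u)\wedge\{v(u)^2/n\}^{\beta/(2\beta+1)}$ for a variance function $v$, up to subpolynomial factors. They require $\beta$ to be known and impose the flatness condition $|v^{(j)}|\lesssim v^{1-j/\beta}$ for $1\le j<\beta$. For $v=1-\rho$ and $\beta=2$, this condition already excludes $\rho(u)=u$.

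We improve the theorem of Yang et al. in three ways.

1. We prove a studentised normal limit that needs neither separation from $\pm1$ nor Gaussianity (Theorem 2.2).
2. We show that the boundary variance stated for CL omits a positive term, and that our estimator has the stated variance (Corollary 2.3 and Proposition 2.4).
3. We find the optimal rate at every Hölder curve and every point, with no flatness condition and no logarithmic gap (Theorems 2.6 and 2.8). For $\rho(u)=u$ at $u=-1$ this rate is $n^{-1}$, while CL converges more slowly than $n^{-1/2}$.

The main tool is Lemma A.2, which approximates a smooth function by a polynomial in *relative* error, even across its zeros. It is a quantitative relative of the differentiable preparation theorem (Lassalle, 1973) and of the work of Yomdin (1984) on almost polynomial functions.

Section 2 gives the estimator and its theory, Section 3 computes examples, and Section 4 discusses limitations. The longer proofs are in the Appendix.

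## 2 Methodology

We observe i.i.d. triples $(U_i,x_{i1},x_{i2})$, $i=1,\dots,n$, with $U_i\in\mathcal U=[-1,1]$. Given $U_i=u$, the two measurements have mean zero, unit variances and correlation $\rho(u)\in[-1,1]$. For a sign $\sigma\in\{+,-\}$, put
$$
v_\sigma=1+\sigma\rho,\qquad v=1-|\rho|,\qquad Y_{i\sigma}=\tfrac12(x_{i1}+\sigma x_{i2})^2,\qquad Z_{i\sigma}=\sigma(Y_{i\sigma}-1).
$$
Then $\mathbb E[Y_{i\sigma}\mid U_i]=v_\sigma(U_i)$ and $\mathbb E[Z_{i\sigma}\mid U_i]=\rho(U_i)$. The Gaussian score is $\frac12\sum_\sigma(Z_{i\sigma}-\rho)/v_\sigma^2$. Averaging it with kernel weights at a constant correlation $y$ gives the cubic
$$
y^3-B_ny^2+(A_n-1)y-B_n=0,\tag{1}
$$
where $A_n$ and $B_n$ are the Nadaraya–Watson averages of $x_{i1}^2+x_{i2}^2$ and $x_{i1}x_{i2}$. The estimator $\hat\rho^{\rm CL}$ solves (1) with $B_n$ replaced by a local linear fit.

We instead let the weights $v_\sigma^{-2}$ vary within the window. They are estimated by nearest neighbours, as in Robinson (1987). Write $I_h(u)=[u-h,u+h]\cap\mathcal U$, let $\mathcal P_\ell$ be the real polynomials of degree at most $\ell$, and let $\|\cdot\|_J$ be the supremum norm on $J$. We take $n$ even and split the sample into two fixed halves.

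**Definition 2.1 (Weighted Estimator).** Fix integers $k\ge1$ and $\ell\ge0$, a centre $x$ and a bandwidth $h\le1$. Put $\delta=k/n$, $I=I_h(x)$ and $\kappa(t)=K((t-x)/h)$. For $U_i\in I$, let $\hat v_{i\sigma}$ be the mean of $Y_{j\sigma}$ over the $k$ points $U_j\in I$ of the *other* half that are nearest to $U_i$. Define
$$
\hat p_{x,h}=\arg\min_{g\in\mathcal P_\ell}\sum_{i,\sigma}\kappa(U_i)\frac{\{Z_{i\sigma}-g(U_i)\}^2}{\hat v_{i\sigma}^2},\qquad
\hat r_{x,h}(u)=\max\Big\{g(u):g\in\mathcal P_\ell,\ \sum_{i,\sigma}\kappa(U_i)\frac{g(U_i)^2}{\hat v_{i\sigma}^2}\le k\Big\}.
$$
If a half has at most $k$ points in $I$, or the minimiser is not uniquely defined, put $\hat p_{x,h}=0$ and $\hat r_{x,h}=\infty$. The estimator at $u_0$ is $\hat\rho_h(u_0)=\hat p_{u_0,h}(u_0)$.

The least squares solution has the form $\hat\rho_h(u_0)=\sum_{i,\sigma}w_{i\sigma}Z_{i\sigma}$. Its smoothing bias and its sandwich standard error (White, 1980) are
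$$
\mathrm{Bias}_n=\sum_{i,\sigma}w_{i\sigma}\rho(U_i)-\rho(u_0),\qquad
\widehat{\rm se}^{\,2}=\sum_i\Big[\sum_\sigma w_{i\sigma}\{Z_{i\sigma}-\hat p_{u_0,h}(U_i)\}\Big]^2 .
$$

### 2.1 Assumptions

For $\beta>0$, let $b=\lceil\beta\rceil-1$ and
$$
[g]_\beta=\sup_{s\ne t}\frac{|g^{(b)}(s)-g^{(b)}(t)|}{|s-t|^{\beta-b}},\qquad \|g\|_\beta=\max_{j\le b}\|g^{(j)}\|_{\mathcal U}+[g]_\beta .
$$

- **(A1) Kernel.** $K$ is a symmetric density that vanishes outside $[-1,1]$. On $[-1,1]$ it is bounded above and away from zero.
- **(A2) Design Density.** $U_i$ has a density $f$ with $0<f_{\min}\le f\le f_{\max}<\infty$ on $\mathcal U$.
- **(A3) Smoothness.** $\rho$ maps $\mathcal U$ into $[-1,1]$, $\|\rho\|_\beta\le L$, and $\ell\ge b$.
- **(A4) Noise.** $Y_{i\sigma}=v_\sigma(U_i)\xi_{i\sigma}$, where $\xi_{i\sigma}\ge0$ and the $(U_i,\xi_{i+},\xi_{i-})$ are i.i.d. For a constant $M$ and all $\theta>0$, conditionally on $U_i$,
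$$
\mathbb E\xi_{i\sigma}=1,\quad \mathbb Ee^{\xi_{i\sigma}/M}\le2,\quad \mathbb P(\xi_{i\sigma}\le\theta)\le M\theta^{1/M},\quad \mathrm{Cov}\{(\xi_{i+},\xi_{i-})^\top\}\succeq M^{-1}\mathrm{Id}.
$$

Gaussian data satisfy (A4), since $\xi_{i+}$ and $\xi_{i-}$ are then independent $\chi^2_1$ variables. More generally, (A4) holds when the pair is the symmetric square root of its correlation matrix applied to an independent sub-Gaussian vector with mean zero, identity covariance and bounded density.

A constant is called *structural* if it depends only on $\ell,K,f_{\min},f_{\max},M$. Other constants, including those in $\lesssim$ and $\asymp$, may also depend on $\beta$, $L$ and fixed tuning constants. Outside Section 3, they never depend on $n,k,h,\rho$ or $u_0$.

### 2.2 Theory

The error is measured by two deterministic quantities:
$$
s_h(u)=h^\beta+\|v\|_{I_h(u)},\qquad
r_\delta(u;I)=\max\Big\{g(u):g\in\mathcal P_\ell,\ \int_I\frac{g^2}{s_\delta^2}\le\delta\Big\}.
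$$

**Theorem 2.2 (Asymptotic Normality without Separation).** *Let $\rho$, $f$, the noise law and $u_0\in\mathcal U$ vary arbitrarily with $n$, subject to (A1)–(A4) with fixed constants. Suppose that $k\to\infty$, $h\to0$, $nh/k\to\infty$ and*
$$
\Delta_n:=\frac{\sqrt{nh}\,h^\beta}{\|v\|_{I_h(u_0)}}=O(1).
$$
*Then*
$$
\frac{\hat\rho_h(u_0)-\rho(u_0)-\mathrm{Bias}_n}{\widehat{\rm se}}\xrightarrow{d}N(0,1),\qquad \frac{\mathrm{Bias}_n}{\widehat{\rm se}}=O_p(\Delta_n).
$$
*Moreover, $\widehat{\rm se}$ has exact order $k^{-1/2}r_\delta(u_0;I_h(u_0))$ in probability.*

**Remark 1.** When $\Delta_n\to0$, the usual normal interval is asymptotically exact. Its coverage is uniform, because the sequences in the theorem are arbitrary. The curve may equal $\pm1$ at $u_0$ or at several points of the window. If $v$ is bounded below and $\beta=2$, the condition $\Delta_n=O(1)$ is the familiar $nh^5=O(1)$.

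To compare with Yang et al., consider the following *classical setting*. The data are Gaussian. The curve $\rho\in C^2(\mathcal U)$ and a continuous $f$ satisfying (A2) are fixed. The kernel is any bounded symmetric density supported in $[-1,1]$. Finally, $u_0=-1+c_0h$ with $c_0\ge0$ fixed, $h\to0$, $nh\to\infty$ and $nh^5=O(1)$. Put $\rho_0=\rho(-1)$ and $f_0=f(-1)$. With integrals over $[-c_0,1]$, define $S_j=\int t^jK$ and
$$
K^*(t)=\frac{(S_2-S_1t)K(t)}{S_0S_2-S_1^2},\qquad
\mathfrak b_n=\frac{h^2}{2}\rho''(u_0)\int t^2K^*,\qquad
V=\frac{(1-\rho_0^2)^2}{f_0(1+\rho_0^2)}\int K^{*2}.
$$

**Corollary 2.3.** *In the classical setting, let $|\rho_0|<1$, $\ell=1$, $k\to\infty$ and $nh/k\to\infty$. Then*
$$
\sqrt{nh}\,\{\hat\rho_h(u_0)-\rho(u_0)-\mathfrak b_n\}\xrightarrow{d}N(0,V).
$$

Here $V$ is the usual local likelihood variance. This is the law that Theorem 2.7 of Yang et al. states for CL. The actual limit of CL is different.

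**Proposition 2.4 (Limit of CL).** *In the classical setting, for any $\rho_0\in[-1,1]$, the real root $\hat\rho^{\rm CL}$ satisfies*
$$
\sqrt{nh}\,\{\hat\rho^{\rm CL}(u_0)-\rho(u_0)-\mathfrak b_n\}\xrightarrow{d}
N\Big(0,\ V+\frac{4\rho_0^2}{f_0(1+\rho_0^2)}\int\big(K^*-K/S_0\big)^2\Big).
$$
*The additional term is positive whenever $\rho_0S_1\neq0$. For linear $\rho$, the condition $nh^5=O(1)$ is unnecessary.*

*Proof.* At $(A,B)=(2,\rho_0)$, the cubic is $(y-\rho_0)(y^2+1)$. Near this point it has a unique real root $F(A,B)$, which is smooth and satisfies $F(2,B)=B$. Implicit differentiation gives
$$
F(A,B)=B-\gamma(A-2)+o(|A-2|),\qquad\gamma=\rho_0/(1+\rho_0^2).
$$
Let $l_i$ and $l_i^0$ be the local linear and Nadaraya–Watson weights. Put $\alpha_i=x_{i1}^2+x_{i2}^2-2$ and $\zeta_i=x_{i1}x_{i2}-\rho(U_i)-\gamma\alpha_i$. The local linear bias is $\mathfrak b_n+o_p(h^2)$, and it vanishes for linear $\rho$. Hence
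$$
\hat\rho^{\rm CL}(u_0)-\rho(u_0)-\mathfrak b_n=\sum_il_i\zeta_i+\gamma\sum_i(l_i-l_i^0)\alpha_i+o_p((nh)^{-1/2}).
$$
At correlation $\rho_0$ we have $\mathrm{Var}\,\alpha_i=4(1+\rho_0^2)$, $\mathrm{Var}(x_{i1}x_{i2})=1+\rho_0^2$ and $\mathrm{Cov}(\alpha_i,x_{i1}x_{i2})=4\rho_0$. Thus $\mathrm{Cov}(\alpha_i,\zeta_i)=0$ and $\mathrm{Var}\,\zeta_i=(1-\rho_0^2)^2/(1+\rho_0^2)$. The conditional moments converge to these values uniformly on the window. By the law of large numbers,
$$
nh\sum l_i^2\xrightarrow{p}f_0^{-1}\int K^{*2},\qquad nh\sum(l_i-l_i^0)^2\xrightarrow{p}f_0^{-1}\int(K^*-K/S_0)^2,
$$
and the largest weight is $O_p(1/(nh))$. Lyapunov's theorem, applied conditionally on the design, gives the limit. Finally, $\int tK^*=0$, so $K^*=K/S_0$ forces $S_1=0$. ∎

**Remark 2.** For the uniform kernel at $c_0=0$, the variance of CL is $\{1+3\rho_0^2/(1-\rho_0^2)^2\}V$. This is about $15.8V$ at $\rho_0=0.8$. The extra term arises because $A_n$ and $B_n$ use different weights. For $\rho(u)=u$ at $u_0=-1$, the error of CL has exact order $(nh)^{-1/2}$.

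We now turn to the best possible rate. Define
$$
H=\max\{h\in[\delta,1]:h^{\beta+1/2}\le\delta^{1/2}s_h(u_0)\},\qquad r_\delta(\rho,u_0)=r_\delta(u_0;I_H(u_0)).
$$
The set contains $\delta$, and $s_h\le2$. By continuity, for $\delta<1/4$,
$$
H^{\beta+1/2}=\delta^{1/2}s_H(u_0),\qquad H\le(4\delta)^{1/(2\beta+1)}.\tag{2}
$$

**Proposition 2.5 (Closed Form of the Rate).** *Under (A3), there are constants $A$ and $\delta_0$ such that the following holds for $\delta\le\delta_0$. If $H<A\delta$, then $r_\delta(\rho,u_0)\asymp\delta^\beta$. Otherwise $v\asymp P$ on $I_H(u_0)$ for some $P\in\mathcal P_b$, and in terms of the complex roots $z_j$ of $P$,*
$$
r_\delta(\rho,u_0)^2\asymp\delta\,s_\delta(u_0)^2\Big\{\frac1H+\sum_j\frac{\mathrm{dist}(z_j,\mathcal U)+\delta}{(|u_0-z_j|+\delta)^2}\Big\}.
$$
*In all cases $r_\delta(\rho,u_0)\lesssim\delta^{\beta/(2\beta+1)}$.*

The sum is the cost of not knowing where the nearby zeros and near-zeros of $1-|\rho|$ lie. The next result shows that this rate cannot be improved around any curve. It uses the two-point benchmark of Donoho and Liu (1991) and Cai and Low (2015), with the confidence level tracked as in Ma et al. (2024).

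**Theorem 2.6 (Local Lower Bound).** *Let the data be Gaussian and assume (A2) and (A3). For each $\eta\in(0,1]$ there are $c,\delta_0>0$ with the following property. For all $\delta=k/n\le\delta_0$, $\rho$ and $u_0$, there is $\rho_1:\mathcal U\to[-1,1]$ with $\|\rho_1-\rho\|_\beta\le\eta$ and $r_\delta(\rho_1,u_0)\asymp r_\delta(\rho,u_0)$ such that every estimator $T$ satisfies*
$$
\max_{\varrho\in\{\rho,\rho_1\}}\mathbb P_\varrho\big\{|T-\varrho(u_0)|\ge c\,r_\delta(\rho,u_0)\big\}\ge\tfrac14e^{-\eta k}.
$$

Since $H$ depends on $\rho$, it must be estimated. Put $\hat V_\sigma(x,h)=(nh)^{-1}\sum_{U_i\in I_h(x)}Y_{i\sigma}$, and let $\hat\sigma(x)\in\{\pm1\}$ minimise $\hat V_\sigma(x,\delta)$.

**Definition 2.7 (Bandwidth Rules).** Fix a constant $\lambda$.

(i) *Known smoothness.* Let $\hat H$ be the largest $h\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$ such that
$$
h^{\beta+1/2}\le\delta^{1/2}\{h^\beta+\min_\sigma\hat V_\sigma(u_0,h)\}.
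$$
Put $\hat\rho(u_0)=\hat\rho_{\hat H}(u_0)$ if $\hat H>\lambda\delta$, and $\hat\rho(u_0)=-\hat\sigma(u_0)$ otherwise.

(ii) *Unknown smoothness.* Let $x$ be a point of $\delta\mathbb Z\cap\mathcal U$ nearest to $u_0$, and put $\hat\sigma=\hat\sigma(x)$. For $j\ge1$ with $h_j=2^j\lambda\delta\le1$, define
$$
\mathcal J_0=\{y\in[-1,1]:1+\hat\sigma y\le\lambda\hat V_{\hat\sigma}(x,\delta)\},\qquad
\mathcal J_j=\{y:|y-\hat p_{x,h_j}(u_0)|\le\lambda\hat r_{x,h_j}(u_0)\}.
$$
Let $\hat\rho^{\rm ad}(u_0)$ be the midpoint of the last nonempty intersection $\mathcal J_0\cap\dots\cap\mathcal J_j$, $j\ge0$.

Rule (ii) is the intersection form of Lepski's (1990) method, due to Goldenshluger and Nemirovski (1997).

**Theorem 2.8 (Optimal Convergence Rates).** *Assume (A1)–(A4).*

*(i) For each sufficiently large $\lambda$ there are $c,C,\delta_0>0$ such that, for all $\delta=k/n\le\delta_0$, $\rho$ and $u_0\in\mathcal U$,*
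$$
\mathbb P\{|\hat\rho(u_0)-\rho(u_0)|>C\,r_\delta(\rho,u_0)\}\le Ce^{-ck}.
$$

*(ii) There are structural constants $\lambda$ and $c$ with the following property. For every $\beta\le\ell+1$ and $L$, there are $C$ and $\delta_0$ such that, for all $\delta\le\delta_0$ and $\rho$,*
$$
\mathbb P\{|\hat\rho^{\rm ad}(u_0)-\rho(u_0)|>C\,r_\delta(\rho,u_0)\text{ for some }u_0\in\mathcal U\}\le Cn^2e^{-ck}.
$$

**Remark 3.** Given an error probability $\alpha\le1/8$, take $k=\lceil c^{-1}\log(C/\alpha)\rceil$ in (i). A small $\eta$, independent of $\alpha$, gives $e^{-\eta k}/4>\alpha$ in Theorem 2.6. The bounds therefore match at every confidence level for which $k\le\delta_0n$. In (ii), $k$ may be taken as a structural multiple of $\log n$.

## 3 Examples

We evaluate the rate for a fixed curve near a point $u_*$ with $|\rho(u_*)|=1$. Constants may now depend on the curve, and $\delta$ is small.

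**Corollary 3.1.** *Suppose that $v(u)\asymp|u-u_*|^m$ near $u_*$, for an integer $1\le m<\beta$. Put $d=|u_0-u_*|$ and $d_*=\delta^{1/(2\beta-2m+1)}$. For small $d$,*
$$
r_\delta(\rho,u_0)\asymp
\begin{cases}\delta(d+\delta)^{m-1}+d^md_*^{\,\beta-m},&d\le d_*,\\ (\delta d^{2m})^{\beta/(2\beta+1)},&d\ge d_*.\end{cases}
$$
*At $u_0=u_*$, the condition on $\Delta_n$ in Theorem 2.2 reads $nh^{2\beta-2m+1}=O(1)$, and $\widehat{\rm se}$ has order $k^{m-1/2}n^{-m}$. If instead $v(u)\lesssim|u-u_*|^\beta$, then $r_\delta(\rho,u_*)\asymp\delta^\beta$.*

*Proof.* In the first case, $s_h(u)\asymp(|u-u_*|+h)^m$ locally. Thus (2) gives $H\asymp\max\{d_*,(\delta d^{2m})^{1/(2\beta+1)}\}$. Lemma A.3, with all roots equal to $u_*$, gives for small $h\ge\delta$
$$
r_\delta(u_0;I_h(u_0))\asymp(d+\delta)^m\sqrt{\delta/h}+\delta(d+\delta)^{m-1}.
$$
Take $h=H$ for the rate and $d=0$ for the standard error. In the last case $s_h(u_*)\asymp h^\beta$, so $H\asymp\delta$ and Lemma A.4(c) applies. ∎

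Since $k$ may grow arbitrarily slowly, the normal interval at a contact of order $m<\beta$ has length within an arbitrarily slowly growing factor of the optimal error. For $\beta=2$ and a fixed confidence level, the $C^2$ curves simulated by Yang et al. have the following rates.

| Curve | Point | Optimal rate |
|---|---|---|
| $u$, $u^3$, $1-2u^2$, $4u^3-3u$ | $\pm1$ | $n^{-1}$ |
| $(e^u-e^{-1})/(e-e^{-1})$ | $1$ | $n^{-1}$ |
| $\sin(\pi u/2)$ | $\pm1$ | $n^{-2}$ |
| $\cos(\pi u/2)$, $1-2u^2$ | $0$ | $n^{-2}$ |
| $4u^3-3u$ | $\pm1/2$ | $n^{-2}$ |
| all of these | fixed $u_0$ with $v(u_0)>0$ | $n^{-2/5}$ |

The value $v(u_0)$ alone does not determine the rate. For $\rho(u)=u$, the rate is $n^{-1}$ both at $u_0=1$ and at $u_0=1-n^{-2/3}$. The formula for flat functions quoted in Section 1 would give $0$ and $n^{-14/15}$, respectively.

## 4 Conclusion and Discussion

Letting the score weights vary inside the smoothing window removes the need for separation from $\pm1$. The resulting least squares estimator has a normal limit with the local likelihood variance in the classical setting. With a data-driven bandwidth, it attains the optimal local rate everywhere.

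**Limitations.** Like Yang et al., we assume independent observations with known means and marginal variances, and our fast rates rely on this standardisation. Theorem 2.2 concerns deterministic bandwidths. It excludes points at which $v$ vanishes to order $\beta$, although Theorems 2.6 and 2.8 cover them. The constants are not optimised, and we report no numerical experiments.

**Future Directions.** Extensions to unknown marginal scales and to temporal dependence remain to be done. Both would be needed for brain recordings.

## Appendix: Proofs of Theoretical Results

### A.1 Preliminary Lemmas

All intervals are compact and have positive length.

**Lemma A.1.** *Let $g$ be a complex polynomial of degree at most $q$, and let $J$ be an interval. The following hold with constants depending only on $q$.*

*(a) $\|g\|_J\asymp|J|^{-1}\int_J|g|\asymp(|J|^{-1}\int_J|g|^2)^{1/2}$ and $\|g^{(j)}\|_J\lesssim|J|^{-j}\|g\|_J$. For $z\in\mathbb C$, $|g(z)|\lesssim(1+\mathrm{dist}(z,J)/|J|)^q\|g\|_J$.*

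*(b) If $g=a\prod_j(\cdot-z_j)$, then $\|g\|_J\asymp|a|\prod_j(|t-z_j|+|J|)$ for every $t\in J$. If $t'\in J$ is at distance at least $\theta|J|$ from all roots, with $0<\theta\le1$, then $|g(t')|\gtrsim\theta^q\|g\|_J$.*

*Proof.* Part (a) is the equivalence of norms in finite dimension, after rescaling. The upper bound in (b) is immediate. For $t'$ as stated, $|t-z_j|+|J|\le(1+2/\theta)|t'-z_j|$. Such a point exists when $\theta=1/(4q+4)$, and both lower bounds follow. ∎

**Lemma A.2 (Relative Approximation).** *Let $w\not\equiv0$ be a real function on an interval $J$ with $[w]_\beta\le L$. There is $P\in\mathcal P_b$ such that*
$$
|w(t)-P(t)|\le\frac{4L|J|^\beta}{\|w\|_J}\,|w(t)|\qquad\text{for all }t\in J.
$$

*Proof.* Put $\nu=L(|J|/2)^\beta/\|w\|_J$. Rescale so that $J=[-1,1]$, $\|w\|_J=1$ and $[w]_\beta\le\nu$. It suffices to obtain $|w-P|\le2^{b+2}\nu|w|$. If $\nu>2^{-b-2}$, take $P=0$. Assume now that $\nu\le2^{-b-2}$.

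**Step 1: Interpolation.** For $x=(x_1,\dots,x_b)\in J^b$, let $T_x\in\mathcal P_b$ be the Hermite interpolant of $w$ at $x_1,\dots,x_b,0$. It is symmetric in $x$, and it is continuous in $x$ because $w\in C^b$. Newton's formula with divided differences gives
$$
w(t)-T_x(t)=\big(w[x_1,\dots,x_b,t]-w[x_1,\dots,x_b,0]\big)\prod_j(t-x_j).
$$
By the Hermite–Genocchi formula, a divided difference of order $b$ is an integral of $w^{(b)}$ at convex combinations of the nodes, over a simplex of volume $1/b!$. Hence
$$
|w(t)-T_x(t)|\le\nu\prod_j|t-x_j|\le\tfrac14.\tag{3}
$$

**Step 2: Choice of nodes.** The set $\mathcal C=\{P\in\mathcal P_b:\|w-P\|_J\le\frac12\}$ is nonempty, compact and convex, and it excludes $0$. Each $P\in\mathcal C$ has $b$ roots $z_j$ on the Riemann sphere, where a drop in degree gives roots at infinity. The unordered roots depend continuously on $P$.

Put $\pi(z)=\operatorname{Re}z$ for $|z|\le1$ and $\pi(z)=\operatorname{Re}(1/z)$ for $|z|\ge1$. This is a continuous map from the sphere to $J$. By (3), $P\mapsto T_{(\pi(z_1),\dots,\pi(z_b))}$ maps $\mathcal C$ continuously into itself. Brouwer's theorem gives a fixed point $P$.

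**Step 3: Comparison.** Write
$$
P(t)=a\prod_{|z_j|\le1}(t-z_j)\prod_{|z_j|>1}(1-t/z_j).
$$
Each factor has modulus at most $2$ on $J$, and $\|P\|_J\ge\frac12$, so $|a|\ge2^{-b-1}$. Each factor also has modulus at least $|t-\pi(z_j)|$. For the second kind, this follows from $|1-t/z|\ge1-t\pi(z)\ge|t-\pi(z)|$. Thus (3) gives $|w-P|\le2^{b+1}\nu|P|\le|P|/2$. Hence $|P|\le2|w|$, and the claim follows. ∎

The next lemma estimates a Christoffel function. It is an interval analogue of the classical formula for Bernstein–Szegő weights. Bertin and Klutchnikoff (2026) use Christoffel functions in a different pointwise estimation problem.

**Lemma A.3.** *Let $I\subset\mathcal U$ be an interval with $|I|\ge\delta$ and $I\supset I_{\theta|I|}(u_0)$ for some $\theta>0$. Let $W(t)=|a|\prod_{j=1}^m(|t-z_j|+\delta)$, with $a\neq0$ and $m\le\ell$. With constants depending only on $\ell$ and $\theta$,*
$$
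\max_{g\in\mathcal P_\ell\setminus\{0\}}\frac{g(u_0)^2}{\int_Ig^2/W^2}\asymp W(u_0)^2\Big\{\frac1{|I|}+\sum_j\frac{\mathrm{dist}(z_j,\mathcal U)+\delta}{(|u_0-z_j|+\delta)^2}\Big\}.
$$

*Proof.* We may replace $\mathcal U$ by $I$ on the right. Indeed, the two distances agree when $|z_j-u_0|\le\theta|I|$, and any other root contributes at most $1/(\theta|I|)$ in either version. Allowing complex $g$ does not change the maximum.

Let $x_j$ be the point of $I$ nearest to $z_j$. Put $y_j=|z_j-x_j|+\delta$, $\zeta_j=x_j+\mathrm iy_j$ and $\Pi(t)=a\prod_j(t-\zeta_j)$. On $I$ we have $|t-\zeta_j|\asymp|t-z_j|+\delta$, so $|\Pi|\asymp W$. The lower bound follows by taking $g=\Pi$ and $g=\Pi/(t-\zeta_j)$, because $\int_{\mathbb R}|t-\zeta_j|^{-2}dt=\pi/y_j$.

For the upper bound, let $R=g/\Pi$ with $\int_I|R|^2=1$. We claim that
$$
|R(z)|\lesssim s^{-1/2}\quad\text{if}\quad s\lesssim|I|,\quad\mathrm{dist}(z,I)\lesssim s,\quad\min_j|z-\zeta_j|\gtrsim s.\tag{4}
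$$
To see this, choose $J\subset I$ of length $\min(s,|I|)$ within distance $O(s)$ of $z$. Then $\|\Pi\|_J\lesssim|\Pi(z)|$ factor by factor. Lemma A.1(a) gives $|g(z)|^2\lesssim s^{-1}\int_J|g|^2\lesssim s^{-1}|\Pi(z)|^2$.

Choose $\varrho\in[|I|,2|I|]$ so that the circle $|z-u_0|=\varrho$ stays at distance at least $|I|/(2m+2)$ from all $\zeta_j$. Let
$$
\Omega=\{|z-u_0|<\varrho\}\setminus\bigcup_j\{|z-\zeta_j|\le y_j/2\}.
$$
This set contains $u_0$, and its closure contains no pole of $R$. On the outer circle, (4) applies with $s=|I|$.

Suppose that $z\in\partial\Omega$ lies on the $j$th small circle. Then $y_j\le2\operatorname{Im}z\le4|I|$ and, for every $i$,
$$
|z-\zeta_i|\ge\max(y_i/2,\operatorname{Im}z-y_i)\ge\operatorname{Im}z/3\ge y_j/6.
$$
So (4) applies with $s=y_j$. Also $|z-u_0|\ge|\zeta_j-u_0|/2$, and this circle has length $\pi y_j$. Cauchy's formula on $\Omega$ now gives
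$$
|R(u_0)|\lesssim|I|^{-1/2}+\sum_j\frac{y_j^{1/2}}{|u_0-\zeta_j|},
$$
which is the upper bound. ∎

For $\epsilon\le\frac12$, call an interval *$\epsilon$-regular* if, on that interval, $\rho$ oscillates by at most $\frac12$, $v\not\equiv0$, and
$$
|\rho-p|\le\epsilon v\quad\text{for some }p\in\mathcal P_b.
$$
Call it *regular* if it is $\frac12$-regular. After changing the sign of $x_{i2}$ if necessary, we always assume that $\rho\ge-\frac12$ on such an interval. Then $v\le v_-\le3v$ and $\frac12\le v_+\le2$. Put
$$
P=1-p=a\prod_j(\cdot-z_j),\qquad W(t)=|a|\prod_j(|t-z_j|+\delta).
$$
We have $v_-/2\le P\le3v_-/2$, and subintervals are again $\epsilon$-regular. By Lemma A.1(b), $W(t)\asymp\|v\|_{J'}$ for every subinterval $J'\ni t$ of length comparable to $\delta$.

**Lemma A.4.** *Assume (A3).*

*(a) For intervals $J'\subset J\subset\mathcal U$,*
$$
|J|^\beta+\|v\|_J\lesssim(|J|/|J'|)^\beta(|J'|^\beta+\|v\|_{J'}).
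$$
*Consequently $\phi(h)=h^{\beta+1/2}/\{\delta^{1/2}s_h(u_0)\}$ satisfies $\phi(h')\gtrsim(h'/h)^{1/2}\phi(h)$ for $h\le h'\le1$.*

*(b) There is $h_0>0$ such that every $J$ with $\delta\le|J|\le h_0$ and $\epsilon:=12L|J|^\beta/\|v\|_J\le\frac12$ is $\epsilon$-regular, and $s_\delta\asymp W$ on $J$.*

*(c) Fix $B\ge1$ and let $\delta$ be small. There is $A$ such that, if $H\ge A\delta$, part (b) applies to $I_{BH}(u_0)$ with $\epsilon\lesssim\sqrt{\delta/H}$. If $H\lesssim\delta$, then $s_\delta\asymp\delta^\beta$ on $I_{BH}(u_0)$ and $r_\delta(\rho,u_0)\asymp\delta^\beta$. In all cases,*
$$
r_\delta(u_0;I)\asymp r_\delta(\rho,u_0)\quad\text{whenever}\quad I_{H/B}(u_0)\subset I\subset I_{BH}(u_0).\tag{5}
$$
*The constants in (c) may depend on $B$.*

*Proof.* (a) For $v_\sigma$ in place of $v$, expand at a point of $J'$ and apply Lemma A.1(a) to the Taylor polynomial. Then use
$$
\|v\|_J\le\min_\sigma\|v_\sigma\|_J\le2\|v\|_J.\tag{6}
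$$
The first inequality in (6) is an equality if $\rho$ has constant sign on $J$. Otherwise $\|v\|_J=1$, which gives the second.

(b) Choose $h_0$ so that the oscillation condition holds, and apply Lemma A.2 to $v_-$. This gives regularity. For $t\in J$, part (a) gives $s_\delta(t)\asymp\delta^\beta+W(t)$. By Lemma A.1,
$$
W(t)\gtrsim(\delta/|J|)^b\|P\|_J\gtrsim(\delta/|J|)^b|J|^\beta\ge\delta^\beta.
$$

(c) By (2), $\|v\|_{I_H(u_0)}=H^\beta(\sqrt{H/\delta}-1)$. This gives the first assertion. In that case (5) follows from Lemma A.3, provided that $A\ge B$. If $H\lesssim\delta$, then on $I_{BH}(u_0)$,
$$
\delta^\beta\le s_\delta\le s_{(B+1)H}(u_0)\lesssim s_H(u_0)\lesssim\delta^\beta.
$$
Here $|I|\asymp\delta$, so Lemma A.1(a) gives $r_\delta(u_0;I)\asymp\delta^\beta$. ∎

In the next two lemmas, $I=I_h(x)$ is regular, $|I|\ge8\delta/f_{\min}$, and all constants are structural. For $t\in I$, let $J_t$ be the set of the form $[t-r,t+r]\cap I$ that has design probability $2\delta$. Put
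$$
\bar v_\sigma(t)=\mathbb E[v_\sigma(U)\mid U\in J_t].
$$
By Lemma A.1, $\bar v_-\asymp W\lesssim1$ and $\bar v_+\asymp1$.

Let $\hat v_\sigma(t)$ be the nearest-neighbour mean at $t$ computed from one half. By Chernoff's bound, that half has at most $k$ points in $I$ with probability at most $e^{-ck}$. On this event we set $\hat v_\sigma=\bar v_\sigma$ for the analysis.

**Lemma A.5.** *For $t\in I$ and $1\le q\le ck$,*
$$
\|\hat v_\sigma(t)/\bar v_\sigma(t)\|_{L^q}+\|\bar v_\sigma(t)/\hat v_\sigma(t)\|_{L^q}\le C.
$$
*Moreover, $\hat v_\sigma(t)/\bar v_\sigma(t)\to1$ in probability as $k\to\infty$, uniformly in all other quantities.*

*Proof.* Work outside the exceptional event. Let $R$ be the distance from $t$ to its $(k+1)$th neighbour in $I$, and put $J=[t-R,t+R]\cap I$. The design probability of $J$ coincides there with a $\mathrm{Beta}(k+1,n/2-k)$ variable $\Theta$. For integers $q\le k/2$,
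$$
\mathbb E\Theta^q=\prod_{j=1}^q\frac{k+j}{n/2+j}\le(3\delta)^q,\qquad
\mathbb E\Theta^{-q}=\prod_{j=0}^{q-1}\frac{n/2-j}{k-j}\le\delta^{-q}.
$$
Since $v_\sigma$ is comparable to a polynomial and $|J|\asymp\Theta$, Lemma A.1(b) gives
$$
\big(\|v_\sigma\|_J/\bar v_\sigma(t)\big)^{\pm1}\lesssim(\Theta/\delta+\delta/\Theta)^\ell.\tag{7}
$$

Given $R$, the $k$ nearer observations are i.i.d. from the law conditioned on $U\in J$. Put $X=\hat v_\sigma(t)/\|v_\sigma\|_J$. The exponential moment in (A4) gives $\mathbb P(X>My\mid R)\le(2e^{-y})^k$.

For the lower tail, (A4) and Lemma A.1(b) give a structural $\gamma>0$ such that, given $U\in J$ and for $\theta\le1$,
$$
\mathbb P(Y_\sigma\le\theta\|v_\sigma\|_J)\le\mathbb P(\xi_\sigma\le\sqrt\theta)+\mathbb P(v_\sigma(U)\le\sqrt\theta\,\|v_\sigma\|_J)\le C\theta^\gamma.
$$
If $X\le\theta$, at least half of the $k$ summands are at most $2\theta\|v_\sigma\|_J$. A union bound over subsets gives $\mathbb P(X\le\theta\mid R)\le(C\theta)^{\gamma k/2}$. Integrating the two tail bounds shows that $X$ and $1/X$ have bounded conditional $L^q$ norms for $q\le ck$. Together with (7), this proves the first claim.

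As $k\to\infty$, $\Theta/(2\delta)\to1$ in probability. The intervals $J$ and $J_t$ are nested, so the conditional mean of $\hat v_\sigma(t)$ is $\bar v_\sigma(t)\{1+o_p(1)\}$ by (7). Its conditional variance is $O_p(\bar v_\sigma(t)^2/k)$. This proves the second claim. ∎

**Lemma A.6.** *There is an event of probability at least $1-Ce^{-ck}$, not depending on $\epsilon$ or $p$, on which the following holds. If $I$ is $\epsilon$-regular, then for all $u\in I$,*
$$
\hat r_{x,h}(u)\asymp\max\Big\{g(u):g\in\mathcal P_\ell,\ \int_I\frac{g^2}{W^2}\le\delta\Big\},\qquad
|\hat p_{x,h}(u)-\rho(u)|\le C\big(1+\epsilon\sqrt{|I|/\delta}\big)\hat r_{x,h}(u).
$$

*Proof.* We may assume that $k$ exceeds a structural constant. Below, "with high probability" means with probability at least $1-Ce^{-ck}$.

**Step 1: Normalisation.** Define
$$
\|g\|_G^2=n\sum_\sigma\int_I\frac{\kappa g^2f}{\bar v_\sigma^2}\asymp n\int_I\frac{g^2}{W^2}.\tag{8}
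$$
The function $W$ varies by a bounded factor on intervals of length $\delta$. Lemma A.1(a) therefore gives
$$
g(t)^2/W(t)^2\lesssim\delta^{-1}\int_Ig^2/W^2\qquad(t\in I,\ g\in\mathcal P_\ell).\tag{9}
$$
Let $e=(e_0,\dots,e_\ell)^\top$ be an orthonormal basis for (8). For $U_i\in I$, put
$$
a_{i\sigma}=\frac{\kappa^{1/2}e}{\bar v_\sigma}(U_i),\qquad
\tau_{i\sigma}=\frac{\bar v_\sigma(U_i)^2}{\hat v_{i\sigma}^2},\qquad
\chi_{i\sigma}=\sigma\,\frac{\kappa^{1/2}v_\sigma}{\bar v_\sigma}(U_i)\,(\xi_{i\sigma}-1).
$$
For $U_i\notin I$, put $a_{i\sigma}=0$, $\chi_{i\sigma}=0$ and $\tau_{i\sigma}=1$. We omit indices in sums over $(i,\sigma)$. Then $\mathbb E\sum aa^\top=\mathrm{Id}$, and $|a|^2\le C/k$ by (9). Given the design, the $\chi$ are centred and uniformly sub-exponential. The normal equations give
$$
\hat p_{x,h}-p=e^\top\hat G^{-1}(N+D),\tag{10}
$$
where
$$
\hat G=\sum\tau aa^\top,\qquad N=\sum\tau a\chi,\qquad D=\sum\tau a\,\frac{\kappa^{1/2}(\rho-p)}{\bar v_\sigma}(U_i).
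$$

**Step 2: The Gram matrix.** Bernstein's inequality, applied entrywise, gives $\|\sum aa^\top-\mathrm{Id}\|\le\frac14$ with high probability. Let $T=\sum|a|^2(\tau^2+\tau^{-1})$, and let $q$ be a small structural multiple of $k$.

Condition on the design points of one half. By Minkowski's inequality and Lemma A.5, the contribution of that half to $T$ has $L^q$ norm at most a constant times its contribution to $\sum|a|^2$. Markov's inequality gives $T\le C$ with high probability, and then $\|\hat G\|\le C$. For a unit vector $y$, the Cauchy–Schwarz inequality gives
$$
(3/4)^2\le\Big\{\sum(y^\top a)^2\Big\}^2\le(y^\top\hat Gy)\,T.
$$
Hence $\hat G\asymp\mathrm{Id}$ and $\hat r_{x,h}(u)\asymp\sqrt k\,|e(u)|$. With (8), this is the first assertion.

**Step 3: The noise.** Lemma A.5 and $|a|^2\le C/k$ give $\mathbb E\sum(\tau|a|)^q\le C^qk^{1-q/2}$. Therefore $\max\tau|a|\le Ck^{-1/2}$ with high probability.

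Split $N$ into four parts, by half and by sign. For each part, condition on all design points and on the other half. The coefficients $\tau a$ are then fixed, and the $\chi$ are independent. Bernstein's inequality gives, with high probability,
$$
|N|\lesssim\sqrt{kT}+k\max\tau|a|\lesssim\sqrt k.
$$

**Step 4: The bias.** With high probability, $I$ contains at most $Cn|I|$ design points. By the Cauchy–Schwarz inequality and (8),
$$
|D|\lesssim\epsilon\sum\tau|a|\lesssim\epsilon\sqrt{n|I|},\qquad
|\rho(u)-p(u)|\le2\epsilon P(u)\le2\epsilon|e(u)|\,\|P\|_G\lesssim\epsilon|e(u)|\sqrt{n|I|}.\tag{11}
$$
Substitution in (10) proves the second assertion. None of the events used involves $p$ or $\epsilon$. ∎

**Lemma A.7.** *Let $I=I_h(x)$ with $h\le1$. With probability at least $1-4e^{-cnh}$, for both signs,*
$$
\hat V_\sigma(x,h)\le C\|v_\sigma\|_I,\qquad\|v_\sigma\|_I\le C\{\hat V_\sigma(x,h)+Lh^\beta\}.
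$$
*The term $Lh^\beta$ may be omitted if $I$ is regular. The constants are structural.*

*Proof.* Clearly $\mathbb E\hat V_\sigma\le2f_{\max}\|v_\sigma\|_I$. Taylor's theorem and Lemma A.1(a) give $\|v_\sigma\|_I\le C_1(\mathbb E\hat V_\sigma+Lh^\beta)$. On a regular interval $v_\sigma$ is comparable to a polynomial, so the last term is not needed. Next,
$$
\mathbb E[Y_\sigma^j\mathbf 1\{U\in I\}]\le4f_{\max}h\,j!\,(M\|v_\sigma\|_I)^j.
$$
Bernstein's inequality gives $|\hat V_\sigma-\mathbb E\hat V_\sigma|\le\|v_\sigma\|_I/(2C_1)$ with probability at least $1-2e^{-cnh}$. ∎

### A.2 Proofs

**The proof of Theorem 2.2.** By Lemma A.4(b), $I=I_h(u_0)$ is eventually $\epsilon$-regular, with $\epsilon\sqrt{nh}\lesssim\Delta_n$ and $s_\delta\asymp W$. We use the notation of Lemma A.6.

**Step 1: Linearisation.** Lemma A.5 and uniform integrability give $\mathbb E\sum|a|^2(\tau-1)^2\to0$. The entries of $\sum aa^\top$ have variance $O(1/k)$. Hence $\hat G\to\mathrm{Id}$ in probability.

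Put $m_i=\sum_\sigma a_{i\sigma}\chi_{i\sigma}$. Taking conditional second moments of the four parts used in Step 3 of Lemma A.6 shows that $N=\sum_im_i+o_p(1)$. Since $\mathbb E|\sum_im_i|^2\lesssim1$,
$$
\hat\rho_h(u_0)-\rho(u_0)-\mathrm{Bias}_n=e(u_0)^\top\hat G^{-1}N=e(u_0)^\top\sum_im_i+o_p(|e(u_0)|).\tag{12}
$$

**Step 2: Normality.** The $m_i$ are i.i.d. and centred. Let $\Gamma=\mathrm{Cov}(\sum_im_i)$. For a unit vector $y$ and $g=y^\top e$, (A1), (A2) and (A4) give
$$
y^\top\Gamma y\asymp n\sum_\sigma\int_Ig^2v_\sigma^2/\bar v_\sigma^4.
$$
Partition $I$ into intervals $J$ of length between $\delta$ and $2\delta$. By Lemma A.1,
$$
\int_Jg^2P^2\asymp|J|\,\|g\|_J^2\|P\|_J^2\asymp\int_Jg^2W^2.
$$
So $y^\top\Gamma y\asymp\|g\|_G^2=1$. Also $\sum_i\mathbb E|m_i|^3\lesssim k^{-1/2}$. By Lyapunov's theorem, (12) divided by $\{e(u_0)^\top\Gamma e(u_0)\}^{1/2}$ converges to $N(0,1)$.

**Step 3: Studentisation.** We have $\widehat{\rm se}^{\,2}=e(u_0)^\top\hat G^{-1}(\sum_i\hat m_i\hat m_i^\top)\hat G^{-1}e(u_0)$, where
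$$
\hat m_i=\sum_\sigma\tau_{i\sigma}a_{i\sigma}(\chi_{i\sigma}+d_{i\sigma}),\qquad d_{i\sigma}=\frac{\kappa^{1/2}(\rho-\hat p_{u_0,h})}{\bar v_\sigma}(U_i).
$$
By (10) and (11), $\max|d_{i\sigma}|\lesssim\epsilon+k^{-1/2}|\hat G^{-1}(N+D)|=o_p(1)$. With Step 1, this gives $\sum_i|\hat m_i-m_i|^2=o_p(1)$. The matrix $\sum_im_im_i^\top$ has mean $\Gamma$, and its entries have variance $O(1/k)$. Hence $\widehat{\rm se}^{\,2}/\{e(u_0)^\top\Gamma e(u_0)\}\to1$ in probability.

Finally, $\mathrm{Bias}_n=e(u_0)^\top\hat G^{-1}D+p(u_0)-\rho(u_0)$, which is $O_p(\Delta_n|e(u_0)|)$ by (11). By (8), $\sqrt k\,|e(u_0)|\asymp r_\delta(u_0;I)$. ∎

**The proof of Corollary 2.3.** Take $\beta=2$. On $I$, both $v_\sigma$ and $\bar v_\sigma$ converge uniformly to $1+\sigma\rho_0>0$. The positive lower bound on $K$ was used only in (8) and in the estimate of $\Gamma$. Both remain valid here, since $\int_I\kappa g^2\asymp\int_I\kappa^2g^2\asymp\int_Ig^2$ for $g\in\mathcal P_1$.

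Put $\iota=\sum_\sigma(1+\sigma\rho_0)^{-2}=2(1+\rho_0^2)/(1-\rho_0^2)^2$. In the basis $(1,(t-u_0)/h)$, the Gram matrix and the score covariance, divided by $nh$, converge to
$$
f_0\iota\Big(\int t^{i+j}K\Big)_{i,j=0,1}\qquad\text{and}\qquad2f_0\iota\Big(\int t^{i+j}K^2\Big)_{i,j=0,1}.
$$
So $nh$ times the variance of the leading term in (12) tends to $2\int K^{*2}/(f_0\iota)=V$.

Step 1 above and the law of large numbers give $\sum|w_{i\sigma}|=O_p(1)$ and $h^{-2}\sum w_{i\sigma}(U_i-u_0)^2\to\int t^2K^*$ in probability. The weights reproduce linear functions, so Taylor's theorem gives $\mathrm{Bias}_n=\mathfrak b_n+o_p(h^2)$. ∎

**The proof of Proposition 2.5.** The two formulas follow from Lemmas A.3 and A.4(c). On $I_H(u_0)$ we have $s_\delta\le s_{2H}(u_0)\lesssim s_H(u_0)$. Lemma A.1(a) and (2) then give
$$
r_\delta(\rho,u_0)\lesssim s_H(u_0)\sqrt{\delta/H}=H^\beta\lesssim\delta^{\beta/(2\beta+1)}.\qquad∎
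$$

**The proof of Theorem 2.6.** Write $r=r_\delta(\rho,u_0)$ and $I=I_H(u_0)$. By symmetry, and since $\delta$ is small, we may assume that $\rho\ge-\frac12$ on $I$.

**Step 1: Reduction to testing.** For $a,a'\ge0$, the Hellinger affinity of $N(0,a)$ and $N(0,a')$ is at least $1-(a-a')^2/(a+a')^2$, with $0/0=0$. Suppose that
$$
\int_{\mathcal U}\min\{1,(\rho_1-\rho)^2/v^2\}\le\eta\delta/(8f_{\max}).\tag{13}
$$
The sum and difference of the pair are conditionally independent, so the affinity for one observation is at least $1-\eta\delta/4$. Le Cam's inequality states that the two error probabilities of any test sum to at least half the squared affinity. The larger one is therefore at least $\frac14(1-\eta\delta/4)^{2n}\ge\frac14e^{-\eta k}$. It remains to construct an admissible $\rho_1$ satisfying (13) and $|\rho_1(u_0)-\rho(u_0)|\gtrsim r$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-1,1)$ with $\psi(0)=1$. Let $\theta,\omega\in(0,1)$ be small constants, and take $A$ from Lemma A.4(c) with $B=1$.

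**Step 2: The case $H<A\delta$.** Here $r\asymp\delta^\beta$. Put
$$
\rho_1(t)=\rho(t)-\omega(\theta\delta)^\beta\,\psi\big((t-u_0)/(\theta\delta)\big).
$$
Then $\|\rho_1-\rho\|_\beta\lesssim\omega$, and the integral in (13) is at most $2\theta\delta$. Small $\theta$ and $\omega$ give the required curve.

**Step 3: The case $H\ge A\delta$.** Now $I$ is $\epsilon$-regular, with $\epsilon\lesssim\sqrt{\delta/H}$ and $s_\delta\asymp W$. Let $g$ attain the maximum defining $r$. Adding $g$ directly to $v_-$ could make it negative, so we first smooth $P$. Define the polynomial
$$
\tilde P(t)=\frac1{|I|}\int_IP\big(t+\delta(s-t)/|I|\big)\,ds.
$$
For $t\in I$, this is the average of $P$ over a subinterval of $I$ that has length $\delta$ and contains $t$. Hence $\tilde P\asymp W$ on $I$. The product formula for $P'$ gives
$$
|\tilde P(t)-P(t)|\le\delta\sup_{|s-t|\le\delta}|P'(s)|\le W(t)\sum_j\frac{\delta}{|t-z_j|+\delta},
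$$
so $\int_I(\tilde P-P)^2/W^2\lesssim\delta$.

By (9), $|g|\lesssim W$ on $I$. Thus both $\tilde P\pm c_1g$ are nonnegative on $I$ for a small constant $c_1$. One of them, say $Q$, satisfies $|Q(u_0)-v_-(u_0)|\ge c_1r$. Put $F=Q-v_-$. Then $|F|\lesssim W$ and
$$
\int_I(Q-P)^2/W^2\lesssim\delta,\qquad\int_IF^2/W^2\lesssim\delta+\epsilon^2H\lesssim\delta.\tag{14}
$$
Define $\rho_1(t)=\rho(t)-\omega\,\psi((t-u_0)/H)F(t)$. On $I$, the function $1-\rho_1$ is a convex combination of $v_-$ and $Q$, so $\rho_1\le1$. Also $|\rho_1(u_0)-\rho(u_0)|\ge\omega c_1r$.

We next check smoothness. Since $\|W\|_I\lesssim s_H(u_0)$, Lemma A.1(a), (14) and (2) give
$$
\|F\|_I\le\|Q-P\|_I+\epsilon\|v\|_I\lesssim s_H(u_0)\sqrt{\delta/H}=H^\beta.
$$
Let $T_0$ be the Taylor polynomial of $v_-$ at $u_0$ of degree $b$. Then $\|Q-T_0\|_I\lesssim H^\beta$. Apply Lemma A.1(a) to $Q-T_0$ and Taylor's theorem to $v_--T_0$. This gives $\|F^{(j)}\|_I\lesssim H^{\beta-j}$ for $j\le b$, and $[F]_\beta\lesssim1$ on $I$. By Leibniz's rule, $\|\rho_1-\rho\|_\beta\lesssim\omega$. For small $\omega$ this is at most $\eta$, and $\rho_1\ge-1$.

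To check (13), remove the points within distance $\theta\delta$ of a root of $P$. They have measure at most $2b\theta\delta$. On the rest of $I$ we have $v\gtrsim P\gtrsim\theta^bW$. By (14), the integral in (13) is at most
$$
2b\theta\delta+C\omega^2\theta^{-2b}\delta.
$$
Choose $\theta$ small, and then $\omega$ small.

**Step 4: The rate at $\rho_1$.** In both cases $|\rho_1-\rho|\lesssim\omega s_\delta$. For small $\omega$, Lemma A.4(a) shows that the functions $s_h$ of $\rho$ and $\rho_1$ agree within a factor $2$ for all $h\in[\delta,1]$. Their bandwidths $H$ are then comparable, by (2) and the growth of $\phi$. Now (5) gives $r_\delta(\rho_1,u_0)\asymp r$. ∎

**The proof of Theorem 2.8.** (i) Apply Lemma A.7 at $x=u_0$ for all $h=2^j\delta\le1$. The failure probabilities sum to at most $4\sum_je^{-c2^jk}\le Ce^{-ck}$. On the remaining event, (6) gives
$$
h^\beta+\min_\sigma\hat V_\sigma(u_0,h)\asymp s_h(u_0)
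$$
for all these $h$. Since $\phi(H)=1$, Lemma A.4(a) gives $H/B\le\hat H\le BH$ for a constant $B$ that does not depend on $\lambda$.

Suppose that $\hat H\le\lambda\delta$. Then $H\lesssim\delta$, and Lemmas A.7 and A.4(c) give
$$
|\hat\rho(u_0)-\rho(u_0)|=v_{\hat\sigma}(u_0)\lesssim\hat V_{\hat\sigma}(u_0,\delta)+\delta^\beta\asymp s_\delta(u_0)\asymp r_\delta(\rho,u_0).
$$

Suppose instead that $\hat H>\lambda\delta$. Then $H>\lambda\delta/B$. For large $\lambda$, Lemma A.4(c) shows that $I_{BH}(u_0)$ is $\epsilon$-regular with $\epsilon\lesssim\sqrt{\delta/H}$. Apply Lemma A.6 to the boundedly many grid values $h\in[H/B,BH]$ that exceed $\lambda\delta$. Outside an event of probability $Ce^{-ck}$, all the corresponding errors are $\lesssim r_\delta(\rho,u_0)$ by (5).

(ii) Intersect the events of Lemma A.7 for all grid windows $I_\delta(x)$ with the events of Lemma A.6 for all regular grid windows $I_{h_j}(x)$. There are at most $Cn^2$ windows, and the exponent in each failure probability is structural. We work on this intersection and fix any $u_0$. Let $A'$ be a large constant, depending on $\beta$, $L$ and $\lambda$.

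Suppose that $H<A'\delta$. Then $\hat V_{\hat\sigma}(x,\delta)\lesssim s_\delta(x)\lesssim\delta^\beta$. Since $\hat\rho^{\rm ad}(u_0)\in\mathcal J_0$, we have $0\le1+\hat\sigma\hat\rho^{\rm ad}(u_0)\lesssim\delta^\beta$. Lemma A.7 gives the same bound for $1+\hat\sigma\rho(u_0)$. The error is therefore $\lesssim\delta^\beta\asymp r_\delta(\rho,u_0)$.

Suppose that $H\ge A'\delta$. Then $I_H(u_0)$ is $\epsilon$-regular with $\epsilon\le C_1\sqrt{\delta/H}$. Choose $c_*\le\frac12$ with $C_1\sqrt{2c_*}\le1$, and let $j_*$ be the largest index with $h_{j_*}\le c_*H$. It exists when $A'\ge2\lambda/c_*$.

For $1\le j\le j_*$, the window $I=I_{h_j}(x)$ lies in $I_H(u_0)$ and satisfies $\epsilon\sqrt{|I|/\delta}\le1$. The window $I_\delta(x)$ is regular as well. If $\lambda$ exceeds a structural constant, Lemmas A.6 and A.7 therefore give $\rho(u_0)\in\mathcal J_0\cap\dots\cap\mathcal J_{j_*}$. Hence $\hat\rho^{\rm ad}(u_0)\in\mathcal J_{j_*}$, and
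$$
|\hat\rho^{\rm ad}(u_0)-\rho(u_0)|\le2\lambda\,\hat r_{x,h_{j_*}}(u_0)\asymp r_\delta(\rho,u_0).
$$
The last step uses (5) and the inclusions $I_{c_*H/4}(u_0)\subset I_{h_{j_*}}(x)\subset I_H(u_0)$. ∎
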